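# Exact Consensus Rates of Iteratively Regularized Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IR-Push-Pull method of Qiu, Yousefian and Zhang minimizes a smooth strongly convex function over the zeros of a monotone Lipschitz mapping on a directed network. With stepsizes of order $k^{-a}$ and regularization of order $k^{-b}$, its consensus errors were bounded by $O(k^{-(1-a-b)})$. We determine their exact order for $0<b<a$ and $a+b<1$. On every admissible network with at least two agents, the total consensus error is $O(1/k)$, and some planar instance rules out $o(1/k)$. When the agents' stepsizes keep fixed ratios, the errors accumulated over the epochs $[2^j,2^{j+1})$ form a square-summable sequence, and every square-summable sequence is eventually exceeded on some planar instance. The lower bounds rest on a characterization of Tikhonov trajectories up to one extra coordinate. An arbitrarily small modulation of one agent's stepsize can destroy square summability. Finally, no predetermined tuning with bounded regularization both converges on all planar instances and always has summable consensus errors.

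## I. Introduction

A monotone game may have a continuum of Nash equilibria, and a system designer would like to reach the one with the smallest social cost. When the data are spread over $m$ agents, this leads to the problem

$$\min_{x\in\mathbb R^n}\ f(x)\triangleq\sum_{i=1}^m f_i(x)\qquad\text{s.t.}\qquad F(x)\triangleq\sum_{i=1}^mF_i(x)=0,\tag{1}$$

where only agent $i$ knows $f_i$ and $F_i$.

Qiu, Yousefian and Zhang [1] address (1) by applying gradient tracking to $F+\lambda_k\nabla f$, with stepsizes of order $k^{-a}$ and $\lambda_k$ of order $k^{-b}$. Their methods are IR-Push-Pull, for directed networks, and IR-DSGT, for stochastic problems over undirected networks. Convergence to the optimal equilibrium is asymptotic, and the main rate statements concern the disagreement among the agents.

For IR-Push-Pull the stated rate is $k^{-(1-a-b)}$. This is only $k^{-0.2}$ for the choice $(a,b)=(0.5,0.3)$ tested in [1], and it suggests that faster decay of the regularization slows consensus. We ask: *how fast do the agents actually agree, and what prevents them from agreeing faster?*

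### A. Related work

The methods in [1] build on Push-Pull [3], DSGT [4] and the precursor [2]. Exact worst-case rates for gradient tracking without regularization are studied in [5]. For centralized iterative regularization, see [6] and the last-iterate residual bounds in [7]. Our upper bound borrows from centralized analyses such as [8], [9] the idea of estimating the velocity or the regularized residual directly.

The zeros of $F+\lambda\nabla f$, for $\lambda>0$, form the *Tikhonov trajectory*. This curve can have infinite length [10], [11]. Its squared increments, however, telescope, an observation that goes back to Halpern [12]. Shehu [13, Lemma 2.2] proves a weighted version for convex minimization with a quadratic regularizer. Lemma 2 below is that inequality in the setting of (1), and we do not claim it as new.

### B. Research gap and contributions

We know of no lower bounds for the consensus errors in [1], and of no converse to the trajectory estimates above. Our results hold for Lipschitz data, monotone $F$, strongly convex $f$ and at least two agents. Items (i) and (iii) assume $0<b<a$ and $a+b<1$.

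**(i)** Both consensus errors of IR-Push-Pull are $O(1/k)$. If the agents' stepsizes keep fixed ratios, the total error $e_k$ also satisfies $\sum_k ke_k^2<\infty$. Under an additional balance condition, the decision error is $O(k^{-1-a})$ (Theorem 1).

**(ii)** In the time scale $t=\ln(1/\lambda)$, a curve is a coordinate projection of a Tikhonov trajectory if and only if it is Lipschitz, has finite energy and has finite 2-variation (Theorem 2).

**(iii)** The bounds in (i) are sharp on fixed planar instances (Theorem 3). The exception is a degenerate case in which the decision error decays geometrically. The bound $\sum_k ke_k^2<\infty$ can fail without fixed ratios, even for affine data (Theorem 4).

**(iv)** Any predetermined tuning with bounded regularization that converges on all planar instances has $\sum_k e_k=\infty$ on one of them (Theorem 5).

For fixed ratios, outside the degenerate case, the comparison is as follows.

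| Consensus error | Bound in [1] | Exact order, unbalanced | Exact order, balanced |
|---|---|---|---|
| decisions | $k^{-(1-a-b)}$ | $k^{-1}$ | $k^{-1-a}$ |
| trackers | $k^{-(1-a-b)}$ | $k^{-1}$ | $k^{-1}$ |

Here "exact" means that $O(\cdot)$ holds on every instance and $o(\cdot)$ fails on some instance.

**Outline of the paper.** Section II treats IR-Push-Pull. Section III shows by an elementary example that the orders stated in [1] for IR-DSGT cannot be improved. Section IV concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $u_k\asymp v_k$ when each sequence is $O(\cdot)$ of the other. Implied constants do not depend on the iteration index. They may depend on the instance, network, tuning parameters and initial point. The matrices $\mathbf x_k,\mathbf y_k\in\mathbb R^{m\times n}$ have the agents' decisions and trackers as rows. We set $G_k=F+\lambda_k\nabla f$, and $\mathbf G_k(\mathbf x)$ is the matrix with rows $(F_i(x_i)+\lambda_k\nabla f_i(x_i))^\top$.

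## II. Deterministic setting over directed networks

We use the problem and network assumptions of [1], with feasibility made explicit.

**Assumption 1.** The function $f$ is $\mu$-strongly convex with $\mu>0$. The mapping $F$ is monotone and has a zero. All $F_i$ and $\nabla f_i$ are Lipschitz.

**Assumption 2.** We have $m\ge2$. The matrices $\mathbf R$ and $\mathbf C$ are nonnegative with positive diagonals, $\mathbf R\mathbf 1=\mathbf 1$ and $\mathbf 1^\top\mathbf C=\mathbf 1^\top$. The digraphs of $\mathbf R$ and $\mathbf C^\top$ have spanning trees with a common root.

By [3], there are then probability vectors $\pi,\nu$ with $\pi^\top\mathbf R=\pi^\top$, $\mathbf C\nu=\nu$ and $\pi^\top\nu>0$. Moreover, the matrices

$$\hat{\mathbf R}=\mathbf R-\mathbf 1\pi^\top,\qquad\hat{\mathbf C}=\mathbf C-\nu\mathbf 1^\top$$

have spectral radius less than one.

Let $\mathbf D_k=\operatorname{diag}(\gamma_{1,k},\dots,\gamma_{m,k})\ge0$ contain the stepsizes. IR-Push-Pull starts from any $\mathbf x_0$ and $\mathbf y_0=\mathbf G_0(\mathbf x_0)$, and iterates

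$$\mathbf x_{k+1}=\mathbf R(\mathbf x_k-\mathbf D_k\mathbf y_k),\qquad
\mathbf y_{k+1}=\mathbf C\mathbf y_k+\mathbf G_{k+1}(\mathbf x_{k+1})-\mathbf G_k(\mathbf x_k).\tag{2}$$

**Assumption 3 (Update rules).** For some $\gamma,\lambda,\theta>0$ and $\Gamma\ge1$, and exponents with $0<b<a$ and $a+b<1$,

$$\gamma_k\triangleq\max_i\gamma_{i,k}=\frac{\gamma}{(k+\Gamma)^a},\qquad\lambda_k=\frac{\lambda}{(k+\Gamma)^b},\qquad\alpha_k\triangleq\pi^\top\mathbf D_k\nu\ge\theta\gamma_k.$$

The analysis in [1] also requires $2a+3b<2$ and a large $\Gamma$. We need neither condition.

**Definition 1.** Let $\bar x_k=\mathbf x_k^\top\pi$, $s_k=\mathbf y_k^\top\mathbf 1$, $g_k=G_k(\bar x_k)$ and $\delta_k=\lambda_k-\lambda_{k+1}$. The two consensus errors of [1, Theorem 1], and their total, are

$$\hat{\mathbf x}_k=\mathbf x_k-\mathbf 1\bar x_k^\top,\qquad\hat{\mathbf y}_k=\mathbf y_k-\nu s_k^\top,\qquad e_k=\|\hat{\mathbf x}_k\|+\|\hat{\mathbf y}_k\|.$$

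**Definition 2.** The stepsizes are *proportional* if $\mathbf D_k=\gamma_k\mathbf D$ for a fixed $\mathbf D$. They are then called

- *unbalanced* if $\hat{\mathbf R}\mathbf D\nu\ne0$;
- *balanced* if $\hat{\mathbf R}\mathbf D\nu=0$ and $\hat{\mathbf R}\mathbf D\neq0$;
- *degenerate* if $\hat{\mathbf R}\mathbf D=0$.

The *normalized errors* are $\|\hat{\mathbf y}_k\|$ in all three cases, together with $\|\hat{\mathbf x}_k\|$ in the unbalanced case and $\|\hat{\mathbf x}_k\|/\gamma_k$ in the balanced case.

The identity $\hat{\mathbf R}\mathbf D\nu=0$ holds for a common stepsize and a doubly stochastic $\mathbf C$. It also holds on any network with $\nu>0$ if $\gamma_{i,k}$ is proportional to $1/\nu_i$.

### A. Preliminaries of the analysis

**Lemma 1 (Scalar sequences).**

(i) Under Assumption 3, $\delta_k\asymp\lambda_k/k$, $\gamma_k=o(\lambda_k)$ and $1/k=o(\gamma_k\lambda_k)$. Both $\gamma_{k+1}/\gamma_k$ and $\delta_{k+1}/\delta_k$ equal $1+O(1/k)$.

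(ii) Let $c\in(0,1)$, $q\in[0,1)$ and $w>0$. If $0\le V_{k+1}\le(1-ck^{-q})V_k+O(k^{-q-w})$ for large $k$, then $V_k=O(k^{-w})$.

(iii) Let $\tau\in(0,1)$. If $0\le V_{k+1}\le\tau V_k+U_k$ for large $k$ and $\sum kU_k^2<\infty$, then $\sum kV_k^2<\infty$.

*Proof.* Part (i) follows from $\delta_k=b\lambda(k+\Gamma)^{-b-1}(1+O(1/k))$ and the conditions on $a,b$.

Part (ii) is Chung's lemma [14]. For large $k$ we have $k^{-w}-(k+1)^{-w}\le\frac c2k^{-q-w}$, so the bound $V_k\le Mk^{-w}$ propagates when $M$ is large.

For (iii), convexity gives $V_{k+1}^2\le\tau V_k^2+U_k^2/(1-\tau)$. Multiply by $k+1$, use $(k+1)\tau\le k(1+\tau)/2$ for large $k$, and sum. ∎

Let $x^*$ solve (1). Let $x^*_\lambda$ be the unique zero of $F+\lambda\nabla f$ for $\lambda>0$, and put $x_0^*=x^*$.

**Lemma 2 (Tikhonov trajectory).** Under Assumption 1, for $\lambda>\lambda'\ge0$,

$$f(x^*_{\lambda'})-f(x^*_\lambda)\ \ge\ \frac\mu2\,\frac{\lambda+\lambda'}{\lambda-\lambda'}\,\|x^*_{\lambda'}-x^*_\lambda\|^2.\tag{3}$$

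The trajectory is bounded, and $x^*_\lambda\to x^*$ as $\lambda\to0$.

*Proof.* Write $x=x^*_\lambda$, $x'=x^*_{\lambda'}$ and $d=x'-x$. Monotonicity of $F$ gives $\lambda\langle\nabla f(x),d\rangle\ge\lambda'\langle\nabla f(x'),d\rangle$. Strong convexity gives

$$\langle\nabla f(x),d\rangle\le f(x')-f(x)-\tfrac\mu2\|d\|^2,\qquad\langle\nabla f(x'),d\rangle\ge f(x')-f(x)+\tfrac\mu2\|d\|^2.$$

Together these yield (3). Taking $\lambda'=0$ shows that $f(x^*_\lambda)\le f(x^*)$, so the trajectory is bounded. Every cluster point as $\lambda\to0$ is a zero of $F$ with value at most $f(x^*)$, and therefore equals $x^*$. ∎

**Lemma 3 (Error dynamics).** Let Assumptions 1 and 2 hold, and put $\mathbf P=\mathbf I-\nu\mathbf 1^\top$. For any tuning,

$$\hat{\mathbf x}_{k+1}=\hat{\mathbf R}\hat{\mathbf x}_k-\hat{\mathbf R}\mathbf D_k\nu s_k^\top-\hat{\mathbf R}\mathbf D_k\hat{\mathbf y}_k,\tag{4}$$

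$$\hat{\mathbf y}_{k+1}=\hat{\mathbf C}\hat{\mathbf y}_k+\mathbf P\big(\mathbf G_{k+1}(\mathbf x_{k+1})-\mathbf G_k(\mathbf x_k)\big).\tag{5}$$

Under Assumption 3, we also have

$$s_k=g_k+O(e_k),\qquad\bar x_{k+1}-\bar x_k=-\alpha_kg_k+O(\gamma_ke_k).\tag{6}$$

*Proof.* Multiply the two updates in (2) by $\mathbf I-\mathbf 1\pi^\top$ and $\mathbf P$, respectively. Since $\hat{\mathbf R}\mathbf 1=0$ and $\hat{\mathbf C}\nu=0$, we obtain (4) and (5).

Column stochasticity and the initialization give $s_k=\mathbf G_k(\mathbf x_k)^\top\mathbf 1$. Lipschitz continuity then gives the first part of (6). The second follows from $\bar x_{k+1}-\bar x_k=-\alpha_ks_k-\hat{\mathbf y}_k^\top\mathbf D_k\pi$. ∎

In the degenerate case, (4) gives $\hat{\mathbf x}_k=\hat{\mathbf R}^k\hat{\mathbf x}_0$, which decays geometrically.

### B. Rate analysis of IR-Push-Pull

In [1], the consensus errors are coupled with the distance to the Tikhonov trajectory, and they inherit its rate. We couple them with the residual $g_k$.

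**Proposition 1.** Let Assumptions 1–3 hold. There are $\tau\in(0,1)$, $c,c'>0$ and a sequence $N_k\asymp e_k$ such that, for large $k$,

$$N_{k+1}\le\tau N_k+c'(\gamma_k\|g_k\|+\delta_k),\tag{7}$$

$$\|G_k(\bar x_{k+1})\|\le(1-2c\gamma_k\lambda_k)\|g_k\|+c'\gamma_kN_k,\tag{8}$$

$$\|g_{k+1}\|\le(1-c\gamma_k\lambda_k)\|g_k\|+c'(\gamma_kN_k+\delta_k).\tag{9}$$

*Proof.* Since $G_k$ is $\mu\lambda_k$-strongly monotone,

$$\|\bar x_k-x^*_{\lambda_k}\|\le\|g_k\|/(\mu\lambda_k).\tag{10}$$

By Lemma 2 and (6), it follows that

$$\delta_k(1+\|\mathbf x_k\|+\|\bar x_{k+1}\|)=O(\delta_k+\|g_k\|/k+\delta_ke_k).\tag{11}$$

Choose two norms on $\mathbb R^{m\times n}$ in which multiplication by $\hat{\mathbf R}$ and by $\hat{\mathbf C}$, respectively, contracts by a factor $\tau_0<1$. Let $X_k$ and $Y_k$ be the corresponding norms of $\hat{\mathbf x}_k$ and $\hat{\mathbf y}_k$. By (4) and (6),

$$X_{k+1}\le\tau_0X_k+O(\gamma_k\|g_k\|+\gamma_ke_k),\qquad\|\mathbf x_{k+1}-\mathbf x_k\|=O(X_k+\gamma_k\|g_k\|+\gamma_ke_k).$$

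The last term of (5) is $O(\|\mathbf x_{k+1}-\mathbf x_k\|+\delta_k(1+\|\mathbf x_k\|))$. Hence, by (11), for some $A>0$,

$$Y_{k+1}\le\tau_0Y_k+AX_k+O(\gamma_k\|g_k\|+\gamma_ke_k+\delta_k).$$

Set $N_k=\frac{2A}{1-\tau_0}X_k+Y_k$. Since $\gamma_k\to0$, (7) holds for any $\tau\in(\frac{1+\tau_0}2,1)$.

Next, let $z=\bar x_k-\alpha_kg_k$. Strong monotonicity gives $\langle G_k(z)-g_k,g_k\rangle\le-\mu\alpha_k\lambda_k\|g_k\|^2$. Therefore, for large $k$,

$$\|G_k(z)\|^2\le\big(1-2\mu\alpha_k\lambda_k+O(\gamma_k^2)\big)\|g_k\|^2\le(1-\mu\theta\gamma_k\lambda_k)\|g_k\|^2.$$

As $\bar x_{k+1}-z=O(\gamma_ke_k)$, this proves (8) with $c=\mu\theta/4$.

Finally, $g_{k+1}=G_k(\bar x_{k+1})-\delta_k\nabla f(\bar x_{k+1})$. Thus (9) follows from (8), (11) and $1/k=o(\gamma_k\lambda_k)$. ∎

**Theorem 1 (Consensus rates over digraphs).** Let Assumptions 1–3 hold.

(i) [Pointwise bounds] We have

$$e_k=O(k^{-1}),\qquad\|g_k\|=O(k^{a-1}),\qquad\|\bar x_k-x^*_{\lambda_k}\|=O(k^{-(1-a-b)}).$$

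In particular, $\bar x_k\to x^*$.

(ii) [Energy bound] If the stepsizes are proportional, then $\sum_kke_k^2<\infty$. Moreover, each normalized error $\varepsilon_k$ satisfies

$$\varepsilon_k=O(1/k)\qquad\text{and}\qquad\sum_kk\,\varepsilon_k^2<\infty.$$

*Proof.* (i) Let $V_k=\|g_k\|+\frac{2c'}{1-\tau}\gamma_kN_k$. By (7), (9) and $\gamma_k=o(\lambda_k)$, for large $k$,

$$V_{k+1}\le(1-\tfrac c2\gamma_k\lambda_k)V_k+O(\delta_k).$$

Lemma 1(ii), with $q=a+b$ and $w=1-a$, gives $\|g_k\|=O(k^{a-1})$. Then (7) reads $N_{k+1}\le\tau N_k+O(1/k)$, so $e_k=O(1/k)$. The remaining claims follow from (10) and Lemma 2.

(ii) Square (8), substitute $G_k(\bar x_{k+1})=g_{k+1}+\delta_k\nabla f(\bar x_{k+1})$, and use part (i). This gives

$$\|g_{k+1}\|^2+2\delta_k\langle g_{k+1},\nabla f(\bar x_{k+1})\rangle\le(1-2c\gamma_k\lambda_k)\|g_k\|^2+O(k^{-2}).\tag{12}$$

Up to a summable error, the inner product is a multiple of an increment of $f$. Indeed, (6), part (i) and the smoothness of $f$ give

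$$\alpha_{k+1}\langle g_{k+1},\nabla f(\bar x_{k+1})\rangle=f(\bar x_{k+1})-f(\bar x_{k+2})+O(\gamma_k/k).$$

Multiply (12) by $w_k=\alpha_{k+1}/\delta_k\asymp k\gamma_k/\lambda_k$. For proportional stepsizes, $w_k-w_{k-1}=O(w_k/k)$, which is at most $cw_k\gamma_k\lambda_k$ for large $k$. Therefore

$$cw_k\gamma_k\lambda_k\|g_k\|^2\le w_{k-1}\|g_k\|^2-w_k\|g_{k+1}\|^2+2\big(f(\bar x_{k+2})-f(\bar x_{k+1})\big)+O(k^{-1-(a-b)}).$$

The partial sums of the right side are bounded above, so $\sum k\gamma_k^2\|g_k\|^2<\infty$. Since also $\sum k\delta_k^2<\infty$, (7) and Lemma 1(iii) give $\sum ke_k^2<\infty$.

In the balanced case, (4) gives

$$X_{k+1}/\gamma_{k+1}\le\tau X_k/\gamma_k+O(\|\hat{\mathbf y}_k\|)$$

for large $k$. Lemma 1(ii) and (iii) yield both claims for $\|\hat{\mathbf x}_k\|/\gamma_k$. ∎

**Remark 1.** Define the *epoch errors* $E_j=\sum_{2^j\le k<2^{j+1}}\varepsilon_k$. By Cauchy–Schwarz, $E_j^2\le\sum_{2^j\le k<2^{j+1}}k\varepsilon_k^2$. Thus Theorem 1(ii) implies $(E_j)\in\ell^2$, and hence $\sum_{k\le K}\varepsilon_k=o(\sqrt{\ln K})$.

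### C. Characterization of Tikhonov trajectories

**Definition 3.** A curve $p:[0,\infty)\to\mathbb R^d$ is *admissible* if it is Lipschitz and has finite energy and finite 2-variation, that is,

$$\int_0^\infty\|\dot p\|^2\,dt<\infty,\qquad\sup_{t_0\le t_1\le\dots\le t_N}\ \sum_j\|p(t_{j+1})-p(t_j)\|^2<\infty.$$

**Theorem 2.**

(i) [Necessity] Under Assumption 1, the curve $t\mapsto x^*_{e^{-t}}$ is admissible, and hence so are its coordinate projections.

(ii) [Sufficiency] Let $p$ be an admissible curve in $\mathbb R^d$, and let $f=\frac12\|\cdot\|^2$ on $\mathbb R^{d+1}$. There is a monotone Lipschitz mapping $F$ on $\mathbb R^{d+1}$, with a zero, such that the first $d$ coordinates of $x^*_{e^{-t}}$ equal $p(t)$ for all $t\ge0$.

*Proof.* For $0\le s<t$, write $\lambda=e^{-s}$ and $\lambda'=e^{-t}$, and let $\Delta$ denote the increment from $s$ to $t$. The factor $q=\frac{\lambda+\lambda'}{\lambda-\lambda'}=\coth\frac{t-s}2$ satisfies

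$$\max\Big\{1,\frac2{t-s}\Big\}\le q\le1+\frac2{t-s}.\tag{13}$$

(i) Let $x(t)=x^*_{e^{-t}}$. By (3) and (13),

$$\Delta f\ge\frac\mu2\|\Delta x\|^2\qquad\text{and}\qquad\Delta f\ge\frac{\mu\|\Delta x\|^2}{t-s}.$$

The first inequality telescopes and bounds the 2-variation. Since $f$ is Lipschitz on the bounded trajectory, the second shows that $x(\cdot)$ is Lipschitz. It also gives $\mu\|\dot x\|^2\le\frac d{dt}f(x(t))$ almost everywhere, which bounds the energy.

(ii) We add a coordinate that makes the norm increase fast enough for (3) to hold strictly. We then define $F$ along the curve and extend it.

*Step 1: a control function.* The curve $p$ is bounded, say by $P$. Let $L_p$ be its Lipschitz constant. Let $V(t)$ be the supremum in Definition 3 over points in $[0,t]$. Then $\Delta V\ge\|\Delta p\|^2$.

Replacing each point $t_j\in[0,t]$ by $\min\{t_j,s\}$ changes the $j$th squared increment by at most $4PL_p$ times the length of $[t_j,t_{j+1}]\cap[s,t]$. Hence $\Delta V\le4PL_p(t-s)$. The function

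$$\rho(t)=V(t)+2\int_0^t\|\dot p\|^2+1-e^{-t}$$

is therefore nonnegative, bounded, Lipschitz and strictly increasing. By (13) and Cauchy–Schwarz,

$$q\|\Delta p\|^2\le\Delta\rho-(\lambda-\lambda'),\qquad q\,\Delta\rho\le B\triangleq\sup\rho+2\operatorname{Lip}(\rho).\tag{14}$$

*Step 2: the extra coordinate.* Let $A=\sqrt{2(B+P^2)}$ and define

$$\zeta(t)=\sqrt{A^2+P^2+2\rho(t)-\|p(t)\|^2},\qquad x(t)=(p(t),\zeta(t)).$$

Since $\zeta\ge A$, we have $|\Delta\zeta|\le(\Delta\rho+P\|\Delta p\|)/A$. Thus $x(\cdot)$ is bounded and Lipschitz, and (14) gives

$$q|\Delta\zeta|^2\le\frac{2(B+P^2)}{A^2}\Delta\rho=\Delta\rho.$$

As $\|x(t)\|^2-\|x(s)\|^2=2\Delta\rho$, we conclude that

$$\|x(t)\|^2-\|x(s)\|^2-q\|\Delta x\|^2\ge\lambda-\lambda'.\tag{15}$$

*Step 3: the mapping.* The curve $x(\cdot)$ is injective, so we may set $F(x(t))=-e^{-t}x(t)$. By (15),

$$\langle\Delta F,\Delta x\rangle=\frac{\lambda-\lambda'}2\Big(\|x(t)\|^2-\|x(s)\|^2-q\|\Delta x\|^2\Big)\ge\frac{(\lambda-\lambda')^2}2.$$

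Put $M=\sup\|x\|+\operatorname{Lip}(x)$. Since $\lambda'(t-s)\le\lambda-\lambda'$, we have $\|\Delta F\|\le M(\lambda-\lambda')$. Hence $\langle\Delta F,\Delta x\rangle\ge\|\Delta F\|^2/(2M^2)$, which says that $T=\mathrm{Id}-F/M^2$ is nonexpansive on the curve.

Kirszbraun's theorem [15] extends any nonexpansive map on a subset of a Euclidean space to the whole space. Following the standard use of this theorem in operator interpolation [16], we extend $T$ and set $F=M^2(\mathrm{Id}-T)$. This mapping is monotone and Lipschitz, and $F(x(t))+e^{-t}x(t)=0$. Every cluster point of $x(t)$ as $t\to\infty$ is a zero of $F$. ∎

We will apply the theorem to zigzag curves, using the following criterion.

**Lemma 4.** A scalar Lipschitz curve with finite energy that vanishes somewhere in every closed interval of length 2 is admissible.

*Proof.* It suffices to show that $|p(t)-p(s)|^2\le4\int_s^t\dot p^2$. For $t-s\le4$, this is Cauchy–Schwarz. Otherwise $p$ has zeros in $[s,s+2]$ and in $[t-2,t]$. Then $|p(t)-p(s)|$ is at most the integral of $|\dot p|$ over these two intervals, and Cauchy–Schwarz applies again. ∎

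### D. Lower bounds for IR-Push-Pull

Let Assumption 2 hold, let $n=2$, and fix any $\mathbf x_0$. Let $J$ be the rotation by a right angle.

Choose $\eta\in\mathbb R^m\setminus\{0\}$ with $\mathbf 1^\top\eta=0$. In the balanced case, require also that $\hat{\mathbf R}\mathbf D\eta\ne0$. This is possible because $\nu$ and $\mathbf 1^\perp$ span $\mathbb R^m$. Put $h=(\mathbf I-\hat{\mathbf C})\eta$, so that $h\neq0$ and $\mathbf 1^\top h=0$.

Given a monotone Lipschitz mapping $F$ with a zero, distribute it as

$$F_i(x)=\nu_iF(x)+h_iJx,\qquad f_i(x)=\tfrac{\nu_i}2\|x\|^2.\tag{16}$$

Assumption 1 holds with $f=\frac12\|\cdot\|^2$. In addition, each $F_i$ is monotone and each $f_i$ is convex. On these instances, any movement of the average forces disagreement.

**Proposition 2.** Consider (2) on an instance (16).

(i) For arbitrary stepsizes and bounded $\lambda_k\geq 0$,

$$\|\bar x_{k+1}-\bar x_k\|\le c_1(e_k+e_{k+1}).$$

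Here $c_1$ depends only on $\mathbf C$, $\eta$, $\sup\lambda_k$ and a Lipschitz bound for $F$.

(ii) Let Assumption 3 hold with proportional stepsizes. There is $c_0>0$, depending only on $\mathbf R,\mathbf C,\mathbf D,\eta$, such that each normalized error satisfies, uniformly for $K<K'\le2K$,

$$\sum_{k=K}^{K'-1}\varepsilon_k\ge c_0\|\bar x_{K'}-\bar x_K\|-O(K^{-a}).$$

*Proof.* We have $\mathbf G_k(\mathbf 1x^\top)=\nu G_k(x)^\top+h(Jx)^\top$, $\mathbf P\nu=0$ and $\mathbf Ph=h$. Thus (5) becomes

$$\hat{\mathbf y}_{k+1}-\hat{\mathbf C}\hat{\mathbf y}_k=h\big(J(\bar x_{k+1}-\bar x_k)\big)^\top+O(\|\hat{\mathbf x}_k\|+\|\hat{\mathbf x}_{k+1}\|).$$

This proves (i).

For (ii), let $d=\bar x_{K'}-\bar x_K$, and let all sums run over $K\le k<K'$. When (5) is summed, its last term telescopes. By Theorem 1, the consensus errors at the two endpoints are $O(1/K)$. Hence $(\mathbf I-\hat{\mathbf C})\sum\hat{\mathbf y}_k=h(Jd)^\top+O(1/K)$, that is,

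$$\sum\hat{\mathbf y}_k=\eta(Jd)^\top+O(1/K).\tag{17}$$

In the unbalanced case, (4), (6) and Theorem 1 give

$$\hat{\mathbf x}_{k+1}-\hat{\mathbf R}\hat{\mathbf x}_k=\frac{\hat{\mathbf R}\mathbf D\nu}{\pi^\top\mathbf D\nu}(\bar x_{k+1}-\bar x_k)^\top+O(\gamma_k/k).$$

Summing, we obtain

$$(\mathbf I-\hat{\mathbf R})\sum\hat{\mathbf x}_k=\frac{\hat{\mathbf R}\mathbf D\nu}{\pi^\top\mathbf D\nu}\,d^\top+O(K^{-a}).\tag{18}$$

In the balanced case, (4) and Theorem 1(ii) give

$$\hat{\mathbf x}_{k+1}/\gamma_{k+1}-\hat{\mathbf R}\hat{\mathbf x}_k/\gamma_k=-\hat{\mathbf R}\mathbf D\hat{\mathbf y}_k+O(k^{-2}).$$

Summing and using (17), we obtain

$$(\mathbf I-\hat{\mathbf R})\sum\hat{\mathbf x}_k/\gamma_k=-\hat{\mathbf R}\mathbf D\eta\,(Jd)^\top+O(1/K).\tag{19}$$

In each of (17)–(19), the norm of the leading term is a fixed positive multiple of $\|d\|$. The triangle inequality completes the proof. ∎

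**Theorem 3 (Sharpness of Theorem 1).** Let Assumptions 2 and 3 hold with proportional stepsizes.

(i) [Every square-summable profile] For every nonnegative $(\sigma_j)\in\ell^2$, there is an instance (16) on which each normalized error satisfies $E_j\ge\sigma_j$ for all large $j$.

(ii) [Pointwise order] There is an instance (16) on which each normalized error satisfies $\limsup_kk\,\varepsilon_k>0$.

*Proof.* Let $t_k=\ln(1/\lambda_k)$ and $T_j=t_{2^j}$. The gaps $T_{j+1}-T_j$ are less than one and tend to $b\ln2$.

Take integers $K_j\in(2^j,\frac542^j]$ and heights $H_j>0$, to be specified, and put $\ell_j=t_{K_j}-T_j\le b\ln\frac54$. For all $j$ beyond some $j_0$, we have $T_j\ge0$ and $2\ell_j\le T_{j+1}-T_j$.

For these $j$, let $p$ rise linearly from $0$ to $H_j$ on $[T_j,T_j+\ell_j]$ and return linearly to $0$ on $[T_j+\ell_j,T_j+2\ell_j]$. Set $p=0$ elsewhere. By Lemma 4, $p$ is admissible provided that

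$$\sup_jH_j/\ell_j<\infty\qquad\text{and}\qquad\sum_jH_j^2/\ell_j<\infty.\tag{20}$$

Take $F$ from Theorem 2(ii) and distribute it by (16). By Theorem 1(i), the first coordinate of $\bar x_k$ is $p(t_k)+O(k^{-(1-a-b)})$. With $\kappa=\min\{a,1-a-b\}$, Proposition 2(ii) gives

$$\sum_{k=2^j}^{K_j-1}\varepsilon_k\ge c_0H_j-O(2^{-\kappa j}).\tag{21}$$

For (i), choose $K_j=\frac542^j$ and $H_j=(\sigma_j+1/j)/c_0$. This is legitimate because $c_0$ does not depend on $F$. Here $\ell_j\asymp1$, so (20) holds, and (21) gives $E_j\ge\sigma_j$ for large $j$.

For (ii), choose $K_j=2^j+\lceil2^j/j^2\rceil$ and $H_j=j^{-2}$. Now $\ell_j\asymp j^{-2}$, so (20) holds again. The sum in (21) has $\lceil2^j/j^2\rceil$ terms. For large $j$, one of them is therefore at least $c_02^{-j-1}\ge c_0/(2k)$. ∎

**Remark 2.** By Remark 1 and Theorem 3(i), a nonnegative sequence is eventually dominated by the epoch errors of some instance *if and only if* it is square-summable. For example, the cumulative error is always $o(\sqrt{\ln K})$, but it can exceed $(\ln K)^{r}$ for any given $r<1/2$.

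If $j_0$ is taken large enough, the quantities in (20), and hence the Lipschitz constant of $F$, are bounded independently of $\Gamma$. The examples therefore persist under the requirement in [1] that $\Gamma$ be large.

Assumption 3, like its counterpart in [1], allows the stepsize ratios to vary. The next result shows that the energy bound then fails, because the stepsizes can resonate with a rotation in $F$.

**Theorem 4 (Resonant stepsizes).** Let Assumption 2 hold, let $\gamma_k$ and $\lambda_k$ be as in Assumption 3, and let $\epsilon\in(0,1)$. Consider (16) with $F(x)=J(x-(1,0)^\top)$. There are predetermined stepsizes satisfying Assumption 3, with one agent using $\gamma_{i,k}\in[(1-\epsilon)\gamma_k,\gamma_k]$ and all others using $\gamma_k$, such that

$$\liminf_{K\to\infty}\ \sum_{k=K}^{2K-1}e_k>0.$$

*Proof.* Choose an agent $i$ with $\pi_i\nu_i>0$. For small $\beta>0$, put $\bar\alpha=(1-\beta)\pi^\top\nu$ and $\varphi_0=0$, and define

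$$\alpha_k=\frac{\bar\alpha\gamma_k}{1+\beta\cos\varphi_k},\qquad\varphi_{k+1}=\varphi_k+\alpha_k.$$

The ratio $\alpha_k/(\gamma_k\pi^\top\nu)$ lies in $[\frac{1-\beta}{1+\beta},1]$. For small $\beta$, agent $i$ can therefore realize this $\alpha_k$ within the stated range, and Assumption 3 holds.

Identify $\mathbb R^2$ with $\mathbb C$, so that $G_k(x)=\mathrm i(x-1)+\lambda_kx$. Theorem 1(i) gives $\bar x_k\to1$ and $\gamma_ke_k+\gamma_k^2|g_k|=O(\gamma_k/k)=o(\delta_k)$. By (6),

$$g_{k+1}=(1-\mathrm i\alpha_k-\alpha_k\lambda_k)g_k-\delta_k+o(\delta_k).$$

The rotated residual $z_k=e^{\mathrm i\varphi_k}g_k$ thus satisfies

$$z_{k+1}-z_k=-\alpha_k\lambda_kz_k-\delta_ke^{\mathrm i\varphi_k}+o(\delta_k).$$

Let all sums below run over $K\le k<2K$. Since $|z_K|+|z_{2K}|=O(K^{a-1})=o(\lambda_K)$, summing and taking real parts gives

$$\lambda_K\sum\alpha_k|g_k|\ge\sum\delta_k\cos\varphi_k-o(\lambda_K).\tag{22}$$

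The function $\psi(\varphi)=(1+\beta\cos\varphi)(\cos\varphi-\beta/2)$ has mean zero over a period, so it has a bounded antiderivative $\Psi$. With $v_k=\delta_k/(\bar\alpha\gamma_k)$,

$$\delta_k(\cos\varphi_k-\beta/2)=v_k\alpha_k\psi(\varphi_k)=v_k\big(\Psi(\varphi_{k+1})-\Psi(\varphi_k)\big)+O(\delta_k\gamma_k).$$

We have $v_{k+1}-v_k=O(v_k/k)$. Summation by parts bounds the sum of the right side by $O(v_K+\lambda_K\gamma_K)=o(\lambda_K)$. As $\sum\delta_k=\lambda_K-\lambda_{2K}$, (22) yields

$$\sum\alpha_k|g_k|\ge\tfrac\beta2(1-2^{-b})-o(1).$$

By (6), the same bound holds for $\sum\|\bar x_{k+1}-\bar x_k\|$. Proposition 2(i) and $e_{2K}\to0$ complete the proof. ∎

We now drop Assumption 3 and allow tunings of any shape.

**Theorem 5 (Arbitrary tuning).** Let Assumption 2 hold. Fix any sequences $\gamma_{i,k}\ge0$ and any bounded sequence $\lambda_k\ge0$. Suppose that $\bar x_k\to x^*$ on every planar instance satisfying Assumption 1. Then, for every nonnegative $(\sigma_j)\in\ell^2$, there are an instance (16) and disjoint finite intervals $I_1,I_2,\dots$ of iterations such that

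$$\sum_{k\in I_j}e_k\ge\sigma_j\qquad\text{for all }j.$$

In particular, $\sum_ke_k=\infty$ on some instance.

*Proof.* Let $c_1$ be the constant of Proposition 2(i) for 1-Lipschitz $F$. Let $p$ be the piecewise linear curve with $p(0)=0$ and

$$p(2j-1)=0,\qquad p(2j)=2c_1\sigma_j+2^{2-2j}\qquad(j\ge1).$$

It is admissible by Lemma 4. Let $x(\cdot)$ be the planar curve from the proof of Theorem 2(ii). For $l\ge1$, put $z_l=x(l)$ and

$$S_l=\{x:\langle z_l,x-z_l\rangle\ge0\}.$$

The point $z_l$ has least norm in the half-plane $S_l$. By (15) and $q\ge1$, we have $z_{l'}\in S_l$ for $l'\ge l$. Any cluster point of $(z_l)$ therefore lies in every $S_l$.

For weights $\omega\in\prod_{l\ge1}[0,2^{-l}]$, define

$$F^\omega=\sum_{l\ge1}\omega_l\,\nabla\big(\tfrac12\operatorname{dist}^2(\cdot,S_l)\big).$$

This mapping is monotone and 1-Lipschitz, and its zero set is $\bigcap_{\omega_l>0}S_l\neq\emptyset$. The series converges uniformly in $\omega$ on bounded sets of $x$. Hence each iterate $\bar x_k$ on the instance (16) is continuous in $\omega$ for the product topology. If exactly $\omega_1,\dots,\omega_N$ are positive, then $x^*=z_N$.

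We choose the weights one at a time. Suppose that, with exactly $\omega_1,\dots,\omega_N$ positive, there are $k_1<\dots<k_N$ with

$$\|\bar x_{k_l}-z_l\|<2^{-l}\qquad(l\le N).$$

By continuity, a sufficiently small $\omega_{N+1}>0$ preserves these inequalities. On the new instance $\bar x_k\to z_{N+1}$, which supplies $k_{N+1}>k_N$.

For the limiting $\omega$, continuity gives $\|\bar x_{k_l}-z_l\|\le2^{-l}$ for every $l$. Hence $\|\bar x_{k_{2j}}-\bar x_{k_{2j-1}}\|\ge2c_1\sigma_j$. Proposition 2(i) gives the claim with $I_j=[k_{2j-1},k_{2j}]$. The last assertion follows by taking $\sigma_j=1/j$. ∎

In particular, no such tuning guarantees $e_k=O(k^{-1-\epsilon})$ for any $\epsilon>0$, even with an instance-dependent constant.

**Remark 3 (The plane is needed for nonsummability).** If $n=1$ and Assumptions 1–3 hold, then $\sum e_k<\infty$.

To see this, note that if $f'(x^*_\lambda)=0$ for one $\lambda>0$, then the trajectory is constant. By continuity and symmetry, we may thus assume $f'(x_\lambda^*)\le0$ for all $\lambda>0$. By (6) and Theorem 1(i),

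$$g_{k+1}=(1-m_k\alpha_k)g_k-\delta_kf'(\bar x_{k+1})+O(\gamma_k/k),$$

with bounded secant slopes $m_k\ge\mu\lambda_k$. Put $r=\min\{a-b,1-a-b\}$. For large $k$, the negative parts satisfy

$$g_{k+1}^-\le(1-\mu\theta\gamma_k\lambda_k)g_k^-+O(\delta_kk^{-r}).$$

Lemma 1(ii) gives $\gamma_kg_k^-=O(k^{-1-r})$. The partial sums of $\alpha_kg_k$ are bounded by (6), so $\sum\gamma_k|g_k|<\infty$. The claim follows from (7).

## III. Stochastic setting over undirected networks

IR-DSGT is recursion (2) with $\mathbf R=\mathbf C=\mathbf W$ doubly stochastic and $\mathbf D_k=\gamma_k\mathbf I$. Each $\mathbf G_k(\mathbf x_k)$ is replaced by one unbiased sample, which is reused in the next tracker update.

For $0<b<a$ and $3a+b<2$, [1, Theorem 2(b)] states mean-square bounds of order $k^{-(a-b)}$ for the distance to the Tikhonov trajectory, $k^{-2a}$ for $\hat{\mathbf x}_k$, and $1$ for $\hat{\mathbf y}_k$. A standard variance computation shows that all three orders are attained.

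**Proposition 3.** Let $0<b<a$ and $3a+b<2$, and let $\mathbf W\ne\frac1m\mathbf 1\mathbf 1^\top$. Take $n=1$, $f_i(x)=x^2/2$ and sampled mappings $F_i(x,\xi_{i,k})=\xi_{i,k}$, where the $\xi_{i,k}$ are independent uniform signs. Then, for some $c>0$ and all large $k$,

$$\mathsf E|\bar x_k-x^*_{\lambda_{k-1}}|^2\ge ck^{-(a-b)},\qquad\mathsf E\|\hat{\mathbf x}_k\|^2\ge ck^{-2a},\qquad\mathsf E\|\hat{\mathbf y}_k\|^2\ge m-1.$$

*Proof.* The vector $\mathbf y_k$ equals $(\xi_{i,k})_i$ plus a function of earlier samples. Conditioning on those samples gives

$$\mathsf E\|\hat{\mathbf y}_k\|^2\ge m-1,\qquad\mathsf E\|\hat{\mathbf x}_{k+1}\|^2\ge\gamma_k^2\big\|\mathbf W-\tfrac1m\mathbf 1\mathbf 1^\top\big\|^2.$$

Also, $x_\lambda^*=0$ and $\mathsf E\bar x_{k+1}^2=(1-\gamma_k\lambda_k)^2\,\mathsf E\bar x_k^2+\gamma_k^2/m$. The conditions on $a,b$ imply $a+b<1$, so $N=\lfloor1/(\gamma_k\lambda_k)\rfloor=o(k)$. Over the last $N$ steps, the products of the contraction factors are bounded away from zero. Hence $\mathsf E\bar x_k^2$ is at least a constant times $N\gamma_k^2\asymp k^{-(a-b)}$. ∎

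## IV. Concluding remarks

Under Assumptions 1–3, the worst-case order of the total consensus error of IR-Push-Pull is $1/k$. It does not depend on the regularization exponent $b$. For proportional stepsizes, square summability describes exactly how large the epoch errors can be on a fixed instance. The obstruction is the movement that equilibrium selection requires, and Theorem 5 shows that no predetermined tuning with bounded regularization removes it.

We have determined orders in $k$ only, and have not optimized the dependence of the constants on the network. The lower bounds concern the full class in Assumption 1, so particular games or particular ways of distributing $F$ may admit faster consensus.
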